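# Isotonic Regression Step by Step: A Halving Law and Finite-Sample Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first step of an isotonic regression is inconsistent for the boundary value of the regression function. This paper asks what the later steps do. We show that, in stochastic order, each step removes at least a uniformly distributed fraction of the remaining downward error. This holds for every sample size, monotone regression function and log-concave error density, and it is asymptotically an equality at the boundary. As a consequence, the heights of neighboring steps alone give finite-sample confidence intervals, whose length is of optimal order at each monotone function. We also count the steps in the boundary spike and apply the results to regression discontinuity designs.

**JEL classification:** C12, C14.

## 1 Introduction

The causal effect in a sharp regression discontinuity design is the difference of two boundary values of a regression function. When that function is monotone, the isotonic regression is an appealing estimator because it has no bandwidth. Its weakness is a spike at the boundary; see Woodroofe and Sun (1993) and Kulikov and Lopuhaä (2006) for the corresponding problem in density estimation. Babii and Kumar (2023) prove that the first fitted value is inconsistent. They repair it by moving a distance $cn^{-a}$ away from the boundary, and they propose the unrepaired estimate as a tuning-free lower bound on the effect.

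The fit is a staircase, and their inconsistency theorem concerns its first step. How much of the error is left at the second step, or the third? How many steps belong to the spike?

Exact results on the steps are available mainly for pure noise. The slopes of the convex minorant of Brownian motion form a Poisson process whose successive points have uniform ratios (Groeneboom, 1983; Pitman, 1983). Abramson and Pitman (2011) give a Poisson description for random walks, and Soloff, Guntuboyina and Pitman (2019) find the law of each fitted value when the regression function is constant. These descriptions rest on exchangeable increments, which a non-constant regression function destroys.

In this paper, we show that the Brownian law survives as a finite-sample inequality. If the errors are i.i.d. and log-concave, then for every monotone regression function the successive step heights $y_1<y_2<\cdots$ satisfy
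$$
\frac{m(0)-y_{j+1}}{m(0)-y_j}\ \le_{\mathrm{st}}\ \mathrm{Uniform}(0,1),
$$
given the earlier steps, as long as $y_j<m(0)$. Each step therefore at least halves the expected downward error. When $m'(0)>0$, about $\frac13\log n$ steps lie below $m(0)$.

The inequality holds along the whole staircase, and this yields a new form of inference. If a design point $x$ lies on step $j$, then
$$
\big[\,y_j-1.51\,(y_j-y_{j-4}),\ \ y_j+1.51\,(y_{j+4}-y_j)\,\big] \tag{1}
$$
covers $m(x)$ with probability at least 95%, for every $n$ and every unknown log-concave error density. Its length is, in probability, of the optimal order at each monotone function.

We know of no earlier interval that combines these properties. The pivotal intervals of Banerjee and Wellner (2001) and Deng, Han and Zhang (2021) are asymptotic, and their limit laws depend on local smoothness. The finite-sample bands of Yang and Barber (2019) and Dümbgen and Lüthi (2022) allow more general errors but, being simultaneous, lose a logarithmic factor at a given point. The closest result is that of Cai, Low and Xia (2013), whose interval has expected length of optimal order at each monotone function. It is calibrated to Gaussian noise and its variance, whereas (1) uses neither.

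The main difficulty is to compare an arbitrary signal with pure noise without losing a constant. We show that the probability that a log-concave random walk stays positive is log-submodular in its drifts. The argument uses total positivity (Karlin, 1968) and is related to the negative dependence of log-concave variables given their sum (Efron, 1965; Joag-Dev and Proschan, 1983). One application of this property removes the signal. A second, combined with Kac's formula, removes the error density.

Section 2 contains the results on the steps and the confidence intervals. Section 3 applies them to discontinuity designs, and Section 4 concludes. Proofs are in the Appendix.

## 2 Steps of the isotonic regression

### 2.1 Estimator

We observe $Y_i=m(X_i)+\varepsilon_i$ at points $0<X_1<\dots<X_n\le1$. Probabilities are conditional on the design unless stated otherwise.

**Assumption 2.1.** (i) $m$ is non-decreasing, with finite limit $\mu=m(0)=\lim_{x\downarrow0}m(x)$; (ii) the errors are i.i.d. with mean zero, variance $\sigma^2$ and a log-concave density $g$.

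Part (ii) covers normal, logistic, Laplace, uniform and centered exponential errors. Neither $g$ nor $\sigma$ is known. Write $m_i=m(X_i)$, with $m_i=+\infty$ for $i>n$ and $m_i=-\infty$ for $i<1$.

The isotonic regression $\hat m_1\le\dots\le\hat m_n$ minimizes $\sum_i(Y_i-\phi_i)^2$ over non-decreasing vectors $\phi$. Let $y_1<\dots<y_J$ be its distinct values, which we call levels, and let $\tau_j$ be the last index at level $y_j$. Put $y_j=-\infty$ and $\tau_j=0$ for $j\le0$, and $y_j=+\infty$ and $\tau_j=n$ for $j>J$. Let $\mathcal F_j$ be generated by $(y_l,\tau_l)_{l\le j}$. Throughout, $U_1,U_2,\dots$ are independent and uniform on $(0,1)$.

### 2.2 Finite sample distribution

The following is our main result.

**Theorem 2.1.** *Suppose that Assumption 2.1 holds. Let $j,k\ge1$, $\nu\in\mathbf R$ and $t>0$. On the event $\{y_j<\nu\le m_{\tau_j+1}\}$,*
$$
\Pr\left(\frac{\nu-y_{j+k}}{\nu-y_j}>t\ \Big|\ \mathcal F_j\right)\le\Pr(U_1\cdots U_k>t).
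$$

The condition $\nu\le m_{\tau_j+1}$ always holds for $\nu=\mu$. Doob's inequality for the running averages of the errors gives $\mathbb E(\mu-y_1)_+\le2\sigma$, so
$$
\mathbb E(\mu-y_{j+1})_+\le\tfrac12\,\mathbb E(\mu-y_j)_+\qquad\text{and}\qquad \mathbb E(\mu-y_j)_+\le2^{2-j}\sigma. \tag{2}
$$

**Remark 2.1.** Log-concavity cannot simply be dropped. Take $n=2$, $m\equiv0$ and $\varepsilon_i=\Gamma_i-\beta$, where $\Gamma_i$ is gamma with shape $\beta<1$. On $\{\tau_1=1\}$, the conditional probability in Theorem 2.1 with $j=k=1$ and $\nu=0$ tends to $\Pr(\Gamma_2<(1-t)\beta)$ as $y_1\downarrow-\beta$. This is of order $(1-t)^\beta$, which exceeds $1-t$ for $t$ near one. Among centered gamma laws, the theorem thus holds exactly for the log-concave ones.

The next result counts the steps in the spike and shows that Theorem 2.1 is sharp. Define
$$
r=\min_{l\ge1}\left\{m_l-\mu+\frac{\sigma}{\sqrt l}\right\},\qquad N=\#\{j\ge1:y_j<\mu\},\qquad p=\Pr(y_1>\mu).
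$$
The number $r$ is the best balance of bias and noise for an average of the first $l$ observations.

**Theorem 2.2.** *Suppose that Assumption 2.1 holds and that $r\le\sigma$. There are universal constants $c,C>0$ for which the following hold.*

*(i) $c\,r/\sigma\le p\le8r/\sigma$.*

*(ii) $N$ can be coupled with a Poisson variable $\bar N$ of mean $\log(1/p)$ so that $N\le\bar N$ and $\mathbb E(\bar N-N)\le C$.*

*(iii) Fix $g$, $k$ and $\epsilon\in(0,1)$. Along any sequence of problems with $r\to0$, $j\to\infty$ and $j\le(1-\epsilon)\log(\sigma/r)$,*
$$
\left(\frac{\mu-y_{j+l}}{\mu-y_{j+l-1}}\right)_{l=1}^k\xrightarrow{d}(U_1,\dots,U_k).
$$

For example, suppose that $m(x)-\mu\asymp x^\gamma$ near zero and that the design is drawn from a density bounded away from zero and infinity. Then $r$ is of order $n^{-\gamma/(2\gamma+1)}$ in probability, and
$$
\frac{N-\ell_n}{\sqrt{\ell_n}}\xrightarrow{d}\mathcal N(0,1),\qquad \ell_n=\frac{\gamma}{2\gamma+1}\log n.
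$$
For $\gamma=1$, the first step overshoots $m(0)$ with conditional probability of exact order $n^{-1/3}$.

### 2.3 Confidence intervals

Fix $k\ge1$ and $\alpha\in(0,1)$, and define $q>1$ by $\Pr(U_1\cdots U_k>1-1/q)=\alpha$. Equivalently, $q=1/(1-e^{-z/2})$, where $z$ is the $\alpha$-quantile of $\chi^2_{2k}$. For $\alpha=0.025$ the values, rounded up, are:

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $q$ | 40 | 4.65 | 2.17 | 1.51 | 1.25 |

For a fixed index $i$, let $j$ be the step that contains it, and put
$$
\underline m_i=y_j-q\,(y_j-y_{j-k}),\qquad \overline m_i=y_j+q\,(y_{j+k}-y_j).
$$
For $k=1$, these limits have the same form as the limit of Robson and Whitlock (1964) for the endpoint of a distribution. The benchmark for their distance is
$$
r_i=\max\left[\min_{l\ge1}\Big\{m_{i+l-1}-m_i+\frac\sigma{\sqrt l}\Big\},\ \min_{l\ge1}\Big\{m_i-m_{i-l+1}+\frac\sigma{\sqrt l}\Big\}\right].
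$$

**Theorem 2.3.** *Suppose that Assumption 2.1 holds.*

*(i) $\Pr(m_i>\overline m_i)\le\alpha$ and $\Pr(m_i<\underline m_i)\le\alpha$.*

*(ii) For every $\lambda>1$ with $\lambda^{k+1}r_i\le\sigma$,*
$$
\Pr\left(\overline m_i-\underline m_i>2q\lambda^{k+1}r_i\right)\le98k/\lambda .
$$

*(iii) Let the errors be normal with known variance. If an interval covers $m_i$ with probability at least $1-2\alpha$ for all monotone $m$, then for each such $m$ and $\epsilon\in(0,1/2]$, its length is at least $\epsilon r_i$ with probability at least $1-4\alpha-\epsilon$.*

Hence every fixed $k$ gives length $O_P(r_i)$ whenever $r_i/\sigma\to0$, and this order cannot be improved. Part (iii) is a version in probability of the local modulus bound of Cai, Low and Xia (2013). At an interior point of a regular design, $r_i$ is of order $n^{-1/3}$ if $m$ has a positive derivative there, and $n^{-1/2}$ if $m$ is locally constant. For $x$ between $X_i$ and $X_{i+1}$, the interval $[\underline m_i,\overline m_{i+1}]$ covers $m(x)$ with probability at least $1-2\alpha$.

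A limit is infinite when fewer than $k$ steps lie on its side. For this reason, the optimality holds in probability and not in expectation.

## 3 Isotonic regression discontinuity designs

### 3.1 Setup

Consider a sharp design with cutoff zero. Under the conditions of Hahn, Todd and van der Klaauw (2001), the average effect at the cutoff is $\theta=m_+-m_-$, where $m_\pm$ are the one-sided limits of $m$.

**Assumption 3.1.** Assumption 2.1 holds to the right of the cutoff, and to the left after the reflection $(x,y)\mapsto(-x,-y)$. The errors on the two sides are independent.

The two error densities may differ. We write $\sigma_\pm$ and $r_\pm$ for the quantities of Section 2.2 on each side.

### 3.2 Estimators

Fit the two sides separately. Let $y_j^\pm$ be the $j$th level counted from the cutoff, and put $\hat\theta_j=y_j^+-y_j^-$. Then $\hat\theta_1\le\hat\theta_2\le\cdots$, and $\hat\theta_1$ is the lower bound proposed by Babii and Kumar. An expression involving a missing step is read as $+\infty$.

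**Theorem 3.1.** *Suppose that Assumption 3.1 holds. Then*
$$
\Pr(\hat\theta_1>\theta)\le8\Big(\frac{r_+}{\sigma_+}+\frac{r_-}{\sigma_-}\Big),\qquad \mathbb E(\theta-\hat\theta_j)_+\le2^{2-j}(\sigma_++\sigma_-),
$$
*and, for every $j\ge1$ and $\alpha\le1/2$,*
$$
\Pr\left(\theta\le\hat\theta_j+\frac{\hat\theta_{j+1}-\hat\theta_j}{\alpha}\right)\ge1-\alpha.
$$

The last bound needs no Bonferroni correction for the two sides.

### 3.3 Confidence intervals

To obtain a shrinking interval, take a boundary correction $w>0$. Let $x_+$ be the largest design point in $(0,w]$ and $x_-$ the smallest in $[-w,0)$. With the limits of Section 2.3 at these points, and constants $M>0$ and $\gamma\in(0,1]$, put
$$
\overline\theta=\overline m(x_+)-\underline m(x_-),\qquad \underline\theta=\underline m(x_+)-\overline m(x_-)-2Mw^\gamma .
$$
If a window is empty, the interval is the whole line. The allowance for bias follows Armstrong and Kolesár (2018).

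**Theorem 3.2.** *Suppose that Assumption 3.1 holds. Then $\Pr(\theta>\overline\theta)\le2\alpha$. If $|m(x)-m_\pm|\le M|x|^\gamma$ on the respective sides, then also $\Pr(\theta<\underline\theta)\le2\alpha$.*

*If in addition $\sigma_\pm$ are fixed, the design is drawn from a density bounded away from zero, and $w\asymp n^{-1/(2\gamma+1)}$, then $\overline\theta-\underline\theta=O_P(n^{-\gamma/(2\gamma+1)})$, uniformly over all such $m$ and error densities.*

Only the lower limit uses smoothness. Some such restriction is needed, because a monotone function can move arbitrarily far between the cutoff and the nearest observation. Armstrong (2015) and Kwon and Kwon (2020) study adaptive one-sided inference in this setting.

For $\gamma=1$ the length is of order $n^{-1/3}$, compared with $n^{-1/4}$ for the bootstrap interval of Babii and Kumar, and coverage holds in finite samples over the whole class. Their procedure, on the other hand, is designed for heteroskedastic errors and does not require $M$.

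## 4 Conclusion

The first step of an isotonic regression is inconsistent, but the later steps correct its error according to a law that involves no unknown quantity. This law describes the boundary spike and turns the jumps of the fit into error bars.

Our results do not cover heteroskedastic or discrete outcomes, and hence do not cover fuzzy designs. We have not optimized the constants in the length bound or studied the intervals numerically. It would also be useful to know whether isotonic quantile regression obeys a similar law under heavy tails.

# Appendix A

## A.1 Survival probabilities

Extend the errors to an infinite i.i.d. sequence and put $S_l=\varepsilon_1+\dots+\varepsilon_l$. We use five published facts.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F2)** A random walk $Z$ with integrable i.i.d. increments satisfies $\mathbb E\min(0,Z_1,\dots,Z_K)=-\sum_{l\le K}\mathbb E(Z_l)_-/l$. This is Kac's formula; see Spitzer (1956).
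- **(F3)** A centered log-concave variable $V$ with standard deviation $s$ has $\Pr(V>0)\ge1/e$ and density at most $1/s$ (Lovász and Vempala, 2007, Section 5). The density bound implies $\mathbb EV_+\ge s/8$.
- **(F4)** $\mathbb E\sup_{l\ge0}(-S_l-al)\le\sigma^2/(2a)$ for $a>0$ (Kingman, 1962).
- **(F5)** Increasing events in independent variables are positively correlated (Harris, 1960).

For a sequence of drifts $d\in(-\infty,\infty]^{\mathbf N}$, let $Z_l=S_l+d_1+\dots+d_l$ and
$$
h(d)=\Pr(Z_l>0\text{ for all }l\ge1).
$$
Write $e_i$ for the $i$th unit vector and $\mathbf 1=(1,1,\dots)$.

**Lemma A.1.** *For every $d$ and all $b,c\in[0,\infty]^{\mathbf N}$,*
$$
h(d+b+c)\,h(d)\le h(d+b)\,h(d+c).
$$

*Proof.* By monotone limits, it suffices to treat a finite horizon $K$ and finite entries. We may assume $h(d)>0$, so that $\log h$ is finite on $d+[0,\infty)^K$. By telescoping, it then suffices to take $b=\beta e_i$ and $c=\gamma e_j$ with $i\le j$. For $i=j$, the claim holds because $h$ is log-concave by (F1). Let $i<j$.

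For non-negative functions on $\mathbf R$, write $\phi\preceq\psi$ if $\phi(z')\psi(z)\le\phi(z)\psi(z')$ whenever $z<z'$. A log-concave $\chi$ satisfies $\chi(\cdot+\gamma)\preceq\chi$ for every $\gamma\ge0$. If $f_0\preceq f_1$ and $\phi\preceq\psi$, then, with integrals over $(0,\infty)$,
$$
\int f_1\phi\int f_0\psi\le\int f_0\phi\int f_1\psi. \tag{A.1}
$$
Indeed, the right side minus the left side equals
$$
\iint_{0<z<z'}[f_0(z)f_1(z')-f_0(z')f_1(z)]\,[\phi(z)\psi(z')-\phi(z')\psi(z)]\,dz\,dz'\ge0.
$$

Define $(Q_\delta\phi)(z)=\int_0^\infty g(v-z-\delta)\phi(v)\,dv$. This operator preserves log-concavity by (F1). It preserves $\preceq$ by (A.1), applied with $f_0=g(\cdot-z-\delta)$ and $f_1=g(\cdot-z'-\delta)$.

Let $\psi=Q_{d_{i+1}}\cdots Q_{d_K}1$, and let $\phi$ be the same function with $d_j+\gamma$ in place of $d_j$. Since $Q_{d_j+\gamma}\chi=(Q_{d_j}\chi)(\cdot+\gamma)$, the two preservation properties give $\phi\preceq\psi$.

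Let $f_0$ be the density of $Z_i$ restricted to the event $\{Z_1,\dots,Z_{i-1}>0\}$. It is log-concave by (F1). Raising $d_i$ by $\beta$ replaces it by $f_1=f_0(\cdot-\beta)$, and $f_0\preceq f_1$. The four integrals in (A.1) are now $h(d+b+c)$, $h(d)$, $h(d+c)$ and $h(d+b)$. ∎

For $a\ge0$, let $G_K(a)=h(a,\dots,a,\infty,\infty,\dots)$, with $K$ finite entries, and let $G(a)=G_\infty(a)=h(a\mathbf 1)$. Put $B_K(a)=\mathbb E(S_K/K+a)_+$ and $B_\infty(a)=a$. Since $S_l/l$ is a reverse martingale, for $t>0$ we have
$$
a\le B_K(a)\le a+\frac{\sigma}{2\sqrt K},\qquad \Pr\Big(\sup_{l\ge K}\frac{S_l}{l}+a>t\Big)\le\frac{B_K(a)}t. \tag{A.2}
$$

**Lemma A.2.** *For $0\le a'\le a$ and $1\le K\le K'\le\infty$,*
$$
G_K(a)\,B_{K'}(a')\le G_{K'}(a')\,B_K(a). \tag{A.3}
$$
*In particular, $G(a)/a$ is non-increasing on $(0,\infty)$. Moreover,*
$$
G(a)\ge\frac{a\wedge\sigma}{3\sigma},\qquad G_K(a)\le\frac8\sigma\Big(a+\frac\sigma{2\sqrt K}\Big),\qquad G_K(0)\ge\frac1{4e\sqrt K}. \tag{A.4}
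$$

*Proof.* Let $Z_l=S_l+al$ and $I_K(a)=\min_{1\le l\le K}Z_l$. We have $(I_K)_+=I_K-\min(0,I_K)$. Also, $I_K-Z_1$ has the law of $\min(0,Z_1,\dots,Z_{K-1})$. Hence (F2) gives
$$
\mathbb E(I_K(a))_+=a+\mathbb E(Z_K)_-/K=B_K(a).
$$

Let $K'$ be finite and $x>0$. Apply Lemma A.1 with
$$
d=(a'-x,a',\dots,a',\infty,\dots),\qquad b=xe_1,\qquad c=(a-a',\dots,a-a',\infty,\dots),
$$
where $d$ has $K'$ finite entries and $c$ has $K$. This gives
$$
G_K(a)\Pr(I_{K'}(a')>x)\le G_{K'}(a')\Pr(I_K(a)>x).
$$
Integrating over $x>0$ proves (A.3). Infinite horizons follow by taking limits, and $K=K'=\infty$ gives the monotonicity of $G(a)/a$.

For $a\le\sigma$, (A.3) gives $G_1(\sigma)\,a\le G(a)B_1(\sigma)$. Here $G_1(\sigma)\ge1/2$ by Cantelli's inequality, and $B_1(\sigma)\le3\sigma/2$. As $G$ is non-decreasing, the first bound in (A.4) follows.

Next, $I_{K+1}=Z_1$ when $Z_l>Z_1$ for $2\le l\le K+1$. This event is independent of $Z_1$, so $B_{K+1}(a)\ge G_K(a)\,\mathbb E(\varepsilon_1)_+$. Letting $K\to\infty$ and using (F3) yields $G(a)\le8a/\sigma$. The second bound follows from (A.3) with $a'=a>0$ and $K'=\infty$, and extends to $a=0$ by monotonicity.

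Finally, (A.3) gives $G_1(0)B_K(0)\le G_K(0)B_1(0)$. By (F3), $G_1(0)\ge1/e$ and $B_K(0)\ge\sigma/(8\sqrt K)$, while $B_1(0)\le\sigma/2$. ∎

Both lemmas and (A.2) also apply to the errors $-\varepsilon_i$.

## A.2 Proofs of main results

Let $\bar Y_{(u,v]}$ be the average of $Y_{u+1},\dots,Y_v$, and put
$$
T_u=\max_{0\le v<u}\bar Y_{(v,u]},\qquad L_u=\min_{u<v\le n}\bar Y_{(u,v]},\qquad L_n=+\infty.
$$
Thus $T_u$ is the top level of the isotonic fit to the first $u$ observations, and $L_u$ is the bottom level of the fit to the others. They are independent, and
$$
H_u(s):=\Pr(L_u>s)=h\big((m_{u+l}-s)_{l\ge1}\big).
$$

By the convex minorant characterization, the full fit jumps after index $u$ exactly when $T_u<L_u$. In that case it is the concatenation of the two partial fits. For $1\le u<n$, the event $\{\tau_j=u\}$ therefore says that the first partial fit has $j$ steps and that $T_u<L_u$. On this event, $y_j=T_u$ and $y_{j+1}=L_u$, and given $\mathcal F_j$ the remaining observations have their original law conditioned on $L_u>y_j$. Hence $(y_j,\tau_j)_{j\ge0}$ is a Markov chain, and
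$$
\Pr(y_{j+1}>s\mid\mathcal F_j)=\frac{H_{\tau_j}(s)}{H_{\tau_j}(y_j)},\qquad s\ge y_j. \tag{A.5}
$$
This includes the cases $j=0$ and $\tau_j=n$, with $H_0(-\infty)=1$ and $H_n\equiv1$.

**Proof of Theorem 2.1.** The claim is trivial for $t\ge1$, so let $t<1$. Work on $\{\tau_j=u\}$ and put $a=\nu-y_j>0$. Apply Lemma A.1 with $d=ta\mathbf 1$, $b=(1-t)a\mathbf 1$ and $c_l=m_{u+l}-\nu\ge0$. This gives
$$
H_u(y_j)\,G(ta)\le G(a)\,H_u(\nu-ta).
$$
By (A.5) and Lemma A.2,
$$
\Pr(\nu-y_{j+1}<ta\mid\mathcal F_j)\ge\frac{G(ta)}{G(a)}\ge t.
$$
Thus $R=(\nu-y_{j+1})_+/a$ is conditionally stochastically smaller than $U_1$, which is the case $k=1$.

Let $\pi_k(t)=\Pr(U_1\cdots U_k>t)$, and suppose that the claim holds for $k-1$. Since $\nu\le m_{\tau_{j+1}+1}$,
$$
\Pr(\nu-y_{j+k}>ta\mid\mathcal F_{j+1})\le\pi_{k-1}(t/R),
$$
where the right side is zero if $R=0$. It is non-decreasing in $R$, so its expectation given $\mathcal F_j$ is at most $\mathbb E\pi_{k-1}(t/U_k)=\pi_k(t)$. ∎

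**Proof of Theorem 2.2.** Let $l^*$ attain the minimum in $r$, and put $\delta=m_{l^*}-\mu$.

*Part (i).* By (A.4), $p=H_0(\mu)\le G_{l^*}(\delta)\le8r/\sigma$. This does not use $r\le\sigma$.

For the lower bound, let $K_0=\lceil64\sigma^2/r^2\rceil$ and $x=2\sigma^2/r$. For $l>K_0$, the definition of $r$ gives $m_l-\mu\ge r-\sigma/\sqrt l\ge r/2$. By independence and (F5),
$$
p\ge G_{K_0}(0)\,\Pr(S_{K_0}>x)\,\Pr\Big(\inf_{l\ge0}(S_l+lr/2)\ge-x\Big).
$$
The first factor is at least $r/(36e\sigma)$ by (A.4). The second is at least $1/e-1/4$ by (F3). The third is at least $1/2$ by (F4) and Markov's inequality.

*Part (ii).* Put $K=\lceil l^*/2\rceil$, so that $\delta+\sigma/(2\sqrt K)\le r$. On $(-\infty,\mu)$, consider the functions
$$
-\log H_u(s),\qquad-\log G(\mu-s),\qquad-\log G_K(\mu+\delta-s).
$$
They are finite, convex by (F1), and tend to zero at $-\infty$. Call their right derivatives $\eta_u$, $\overline\eta$ and $\underline\eta$. Lemma A.1, with $b$ a multiple of $\mathbf 1$, shows that raising the drifts lowers such a derivative. Together with Lemma A.2, this gives
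$$
\eta_u(s)\le\eta_0(s)\le\overline\eta(s)\le\frac1{\mu-s}\quad\text{for all }u,\qquad \eta_u(s)\ge\underline\eta(s)\quad\text{for }u<K. \tag{A.6}
$$
The last inequality uses $u+K\le l^*$.

We generate the levels below $\mu$ by Poisson thinning (Ogata, 1981). Take a unit-rate Poisson process on $(-\infty,\mu)\times(0,\infty)$. Given $(y_j,\tau_j)$, let $y_{j+1}$ be the abscissa of the first point to the right of $y_j$ that lies under the graph of $\eta_{\tau_j}$, and stop if there is none. Then draw $\tau_{j+1}$ from its conditional law, using independent randomness. By (A.5), this reproduces the law of the chain below $\mu$.

Let $\bar N$ be the number of points under the graph of $\eta_0$. It is Poisson with mean $\log(1/p)$, and $N\le\bar N$ by (A.6).

Let $\tau(s)$ be the number of indices $i$ with $\hat m_i<s$. If $\tau(s)>0$, the first $\tau(s)$ observations have average below $s$. Therefore (A.2) gives
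$$
\Pr(\tau(\mu-a)\ge K)\le\Pr\Big(\inf_{l\ge K}S_l/l<-a\Big)\le r/a. \tag{A.7}
$$
The levels have predictable intensity $\eta_{\tau(s)}(s)$. By (A.6), (A.7) and (A.4),
$$
\mathbb EN\ge\int_r^\infty\Big(1-\frac ra\Big)\underline\eta(\mu-a)\,da\ge-\log G_K(\delta+r)-1\ge\log\frac{\sigma}{16r}-1.
$$
Part (i) now bounds $\mathbb E(\bar N-N)$ by a universal constant.

*Part (iii).* Let $\bar y_1<\bar y_2<\cdots$ be the abscissae of the points under the graph of $\overline\eta$. To the left of $\mu-a$, the area between the graphs of $\underline\eta$ and $\overline\eta$ is
$$
\log\frac{G_K(a+\delta)}{G(a)}\le\log\frac{B_K(a+\delta)}{a}\le\frac ra,
$$
by (A.3) and (A.2). Combining this with (A.6) and (A.7), the sequences $(y_l)$ and $(\bar y_l)$ agree below $\mu-a$ with probability at least $1-2r/a$.

A time change of the Poisson process shows that $G(\mu-\bar y_l)=U_1\cdots U_l$ for independent uniforms. By Lemma A.2, $G(a)/a$ has a finite positive limit as $a\downarrow0$. Since $j\to\infty$, the claim holds for $(\bar y_l)$.

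Take $a=r(\sigma/r)^{\epsilon/2}$, so that $r/a\to0$. By (A.4) and the law of large numbers,
$$
\mu-\bar y_{j+k}\ge\sigma U_1\cdots U_{j+k}/8>a
$$
with probability tending to one. The claim therefore holds for $(y_l)$. ∎

**Proof of Theorem 2.3.** The reflection $(i,Y)\mapsto(n+1-i,-Y)$ preserves monotonicity and log-concavity. In (i) and (ii), it therefore suffices to treat the upper limit.

*Part (i).* For fixed $j$, the event $\{\tau_{j-1}<i\le\tau_j\}$ belongs to $\mathcal F_j$, and on it $m_i\le m_{\tau_j+1}$. On this event, $m_i>\overline m_i$ exactly when $y_j<m_i$ and
$$
m_i-y_{j+k}>(1-1/q)(m_i-y_j).
$$
Apply Theorem 2.1 with $\nu=m_i$, and sum over $j$.

*Part (ii).* Put $s_l=m_i+\lambda^lr_i$. Let $K$ attain the first minimum in $r_i$, and put $v=i+K-1$. The min-max formula gives $\hat m_i\le\max_{u<i}\bar Y_{(u,v]}$. Each of these averages has at least $K$ terms, all with mean at most $m_v$. By (A.2),
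$$
\Pr(\hat m_i>s_1)\le B_K(m_v-m_i)/(\lambda r_i)\le1/\lambda. \tag{A.8}
$$

Let $A_u(s)=\Pr(T_u\le s)$. This is the survival probability for the errors $-\varepsilon$ with drifts $(s-m_u,\dots,s-m_1,\infty,\dots)$. Lowering $u$ raises these drifts, so Lemma A.1 gives
$$
A_u(s)A_i(s')\le A_i(s)A_u(s')\qquad(u\ge i,\ s<s').
$$

Let $m_i\le s<s'\le m_i+\sigma$. If $\hat m_i\le s$ and no level lies in $(s,s']$, then $T_u\le s$ and $L_u>s'$ for some $u\ge i$. The events $\{T_u\le s'<L_u\}$ are disjoint in $u$, since each identifies the last index with fitted value at most $s'$. Hence
$$
\Pr\big(\hat m_i\le s,\text{ no level in }(s,s']\big)\le\sum_{u=i}^nA_u(s)H_u(s')\le\frac{A_i(s)}{A_i(s')}\le24\,\frac{s-m_i+r_i}{s'-m_i}.
$$
In the last step, (A.4) gives $A_i(s')\ge(s'-m_i)/(3\sigma)$. With the horizon that attains the second minimum in $r_i$, it also gives $A_i(s)\le8(s-m_i+r_i)/\sigma$.

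For $(s,s')=(s_l,s_{l+1})$ and $1\le l\le k$, the bound is at most $48/\lambda$. If $\hat m_i\le s_1$ and each of these $k$ intervals contains a level, then $y_{j+k}\le s_{k+1}$. With (A.8), this fails with probability at most $49k/\lambda$. The result follows because $\overline m_i-\underline m_i=q(y_{j+k}-y_{j-k})$.

*Part (iii).* By symmetry, suppose that $r_i$ equals the first minimum. Define a monotone vector by $m'_l=\max(m_l,m_i+\epsilon r_i)$ for $l\ge i$, and $m'_l=m_l$ otherwise. If $K$ coordinates change, then $r_i\le\epsilon r_i+\sigma/\sqrt K$. Hence
$$
\|m'-m\|_2\le\sqrt K\,\epsilon r_i\le2\epsilon\sigma.
$$
By Pinsker's inequality, the two Gaussian laws are within $\epsilon$ in total variation. Under $m$, the interval therefore contains both $m_i$ and $m_i+\epsilon r_i$ with probability at least $1-4\alpha-\epsilon$. ∎

**Proof of Theorem 3.1.** Put $R_j^+=m_+-y_j^+$ and $R_j^-=y_j^--m_-$, so that $\Delta_j:=\theta-\hat\theta_j=R_j^++R_j^-$. The first two claims follow from the upper bound in Theorem 2.2(i) and from (2), applied on each side.

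The third claim fails only if $\Delta_j>0$ and $\Delta_{j+1}>(1-\alpha)\Delta_j$. Condition on the first $j$ steps on both sides, with $\Delta_j>0$.

If both $R_j^\pm$ are positive, Theorem 2.1 and independence show that $\Delta_{j+1}/\Delta_j$ is stochastically smaller than
$$
V=\omega U_1+(1-\omega)U_2,\qquad \omega=R_j^+/\Delta_j.
$$
If $R_j^-\le0$, then $\Delta_{j+1}$ is stochastically smaller than $U_1R_j^++R_j^-\le U_1\Delta_j$, so the same holds with $\omega=1$. The case $R_j^+\le0$ is symmetric.

The variable $V$ is symmetric about $1/2$, and its distribution function is convex on $[0,1/2]$. Hence $\Pr(V>1-\alpha)=\Pr(V<\alpha)\le\alpha$. ∎

**Proof of Theorem 3.2.** Monotonicity gives $\theta\le m(x_+)-m(x_-)$, and the Hölder condition gives $\theta\ge m(x_+)-m(x_-)-2Mw^\gamma$. Both coverage claims follow from Theorem 2.3(i) and a union bound.

With probability tending to one, each of the four intervals of length $w$ that partition $[-2w,2w]$ contains at least a constant multiple of $nw$ observations. On this event, the benchmarks $r_i$ at $x_\pm$ are at most a constant times
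$$
w^\gamma+(nw)^{-1/2}\asymp n^{-\gamma/(2\gamma+1)}.
$$
Theorem 2.3(ii) gives the rate. The result is uniform because the constants in that theorem depend on neither $m$ nor the error density. ∎
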